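\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,enumitem}
\usepackage{float,algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\Xs}{\mathcal X_\star}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\alg}[1]{{\small\textsf{#1}}}
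\setlist{leftmargin=*,itemsep=3pt}
\title{\bfseries Successive Linear Programming with Square-Root\\ Dependence on Dimension and Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Broximal Gradient Descent (\alg{BroxGD}) minimizes a smooth convex function over a closed convex set $\X\subseteq\R^d$ through the subproblems
\[
\min\{\inner gz:\ z\in\X,\ \|z-v\|\le t\}.
\]
For the Euclidean norm, \citet{KR} gave an adaptive version that needs $O(\kappa\log(1/\varepsilon))$ exact solves under quadratic growth, where $\kappa$ is the condition number. That subproblem, however, is nearly as hard as a projection. In the $\ell_\infty$ norm it only adds bounds on the variables, and the method becomes successive linear programming. The known guarantee then deteriorates to $O(d\kappa\log(1/\varepsilon))$.

We determine the complexity of this model. When each solve returns its multipliers and may exceed the radius by a fixed positive fraction, the optimal number of solves for deterministic methods in high dimension is
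\[
\Theta\bigl(\sqrt{d\kappa}\,\log(1/\varepsilon)\bigr).
\]
The optimal method uses one solve per update, works in every norm, and does not know the growth constant. The lower bound holds for a known quadratic, with arbitrary costs, centers and radii.

Exact solves without multipliers give almost the same speedup. A randomized short-step method with one adaptive radius per coordinate, and no momentum, halves the error in $O(\kappa+\sqrt{d\kappa\log d})$ solves. Finally, deterministic methods need $\Omega(d^{1/3})$ solves to approximate a projection, even with exact solves over arbitrary boxes.
\end{abstract}

\tableofcontents

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{x\in\X}f(x)
\end{equation}
for a closed convex set $\X\subseteq\R^d$ and a smooth convex function $f$ with quadratic growth. We write $\kappa$ for the Euclidean condition number. Broximal Gradient Descent (\alg{BroxGD}) accesses $\X$ by solving
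\begin{equation}\label{eq:local}
\min_{z\in\X\cap\B(v,t)}\inner gz,\qquad \B(v,t)=\{z:\|z-v\|\le t\},
\end{equation}
where $v$ is the current iterate and $g$ is the gradient there \citep{RGL}. For Euclidean balls, \citet{KR} combined a short step with an adaptive radius. They obtained an $O(\kappa\log(1/\varepsilon))$ bound on the number of solves without knowing the growth constant. They left open whether the local oracle gives a computational advantage, and what survives when it is inexact.

Their theorem itself limits the advantage of Euclidean balls. Applied to $f(x)=\frac12\|x-y\|_2^2$, it projects $y$ onto $\X$ with $O(\log(1/\varepsilon))$ solves. A substantially cheaper subproblem must therefore use another shape.

The natural candidate is the cube. If $\X$ is a polyhedron, \eqref{eq:local} is then a linear program with the original constraint matrix and new bounds. If $\X$ is a flow polytope, it is a minimum-cost flow problem. The resulting method is successive linear programming, in use since \citet{GS}.

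A cube is a poor substitute for a ball, because its circumradius is $\sqrt d$ times its inradius. Existing analyses pay the square of this ratio and give $O(d\kappa\log(1/\varepsilon))$ solves \citep{RQ}. No radius rule removes this factor from the short-step method (Proposition~\ref{prop:slow}). This leads to the following question.
\begin{quote}
How many linear minimizations over $\X$, with adjustable bounds on the variables, does it take to solve \eqref{eq:problem}? Can far fewer than $d$ suffice?
\end{quote}

\subsection{Contributions}
We show that $O(\sqrt{d\kappa}\log(1/\varepsilon))$ solves suffice on every closed convex set. This order is optimal for deterministic methods in high dimension, at every fixed positive solver tolerance (Corollary~\ref{cor:tight}).
\begin{enumerate}
\item \textbf{An adaptive method for every norm.} If the norm is within a factor $\rho$ of the Euclidean norm, our method needs $O(\rho\sqrt\kappa\log(1/\varepsilon))$ solves (Theorem~\ref{thm:main}). For cubes, $\rho=\sqrt d$. The multipliers of each solve move the center, clip the step and select the next radius. A solve may exceed its radius by a constant factor. The growth constant is not an input, and a poor initial radius enters only logarithmically.
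\item \textbf{A matching lower bound.} If a solve may exceed the radius by a fraction $\delta$, every deterministic method needs $\Omega(\min\{d/\log d,\ \delta\sqrt{d\kappa}\log(1/\varepsilon)\})$ solves over cubes (Theorem~\ref{thm:lower}). The objective is known to the method, so this is not a bound on gradient evaluations. The theorem also covers $\ell_p$ norms with $p\ge2$ and the spectral norm.
\item \textbf{The speedup without multipliers or momentum.} Suppose that only exact minimizers are returned and centers must be feasible. With one radius per coordinate, a randomized short-step method halves its error bound in $O(\kappa+\sqrt{d\kappa\log 2d})$ solves (Theorem~\ref{thm:primal}). For $\kappa\ge d\log 2d$, this is the order that \citet{KR} obtain with Euclidean balls.
\item \textbf{Boxes are polynomially weaker than projections.} Even with arbitrary boxes, a deterministic method needs $\Omega(\delta\sqrt d)$ solves to approximate one projection, and $\Omega(d^{1/3})$ solves when they are exact (Theorem~\ref{thm:boxes}).
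\end{enumerate}
We do not close the gap for exact solves. There the optimal exponent of $d$ for deterministic methods lies between $1/3$ and $1/2$.

\subsection{Related work and oracle models}
Table~\ref{tab:compare} lists the bounds together with the oracle that each one counts.

\begin{table}[H]
\centering\small
\caption{Local solves per constant-factor reduction of the error. The condition number $\kappa$ is Euclidean in every row. The lower bounds concern deterministic methods in high dimension.}
\label{tab:compare}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Source & Region and center & Answer & Solves\\
\midrule
\citet{KR} & Euclidean ball, feasible & exact minimizer & $O(\kappa)$\\
\citet{RQ} & cube, feasible & exact minimizer & $O(d\kappa)$\\
\midrule
Theorem~\ref{thm:primal} (randomized) & box, feasible & exact minimizer & $O(\kappa+\sqrt{d\kappa\log 2d})$\\
Theorem~\ref{thm:main} & cube, free & certified, $0\le\delta\le1$ & $O(\sqrt{d\kappa})$\\
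\midrule
Theorem~\ref{thm:lower} & cube, free & certified, $0<\delta\le1$ & $\Omega(\delta\sqrt{d\kappa})$\\
Theorem~\ref{thm:boxes} & box, free & certified, $0\le\delta\le1$ & $\Omega(d^{1/3}+\delta\sqrt d)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Successive linear programming.}
\citet{FZ} prove asymptotic linear convergence for the subproblem \eqref{eq:local} in an arbitrary norm. \citet{RQ} give explicit rates, with the smoothness and growth constants measured in that norm. Passing from the Euclidean norm to $\ell_\infty$ can multiply their ratio by $d$, which gives the entry in the table. \citet{HS} reduce separable convex problems to linear programs by splitting each variable into many pieces. We keep the variables and change only costs and bounds.

\paragraph{Global and expanded oracles.}
Methods that form convex combinations of global linear minimizers need $\Omega(d)$ calls to project accurately onto a simplex \citep{Jaggi}. Cutting-plane methods reach error $\varepsilon$ on compact sets with $d^2$ global calls, up to logarithmic factors \citep{HWP}. The local oracle of \citet{GH} may return a point outside the ball, provided that it is as good as every feasible point inside. Our tolerance has the same form.

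\paragraph{Acceleration in other norms.}
Feeding the dual vector of a non-Euclidean step into an auxiliary sequence is an established way to accelerate \citep{Nesterov,AO}. Closest to Theorem~\ref{thm:main} is the accelerated method of \citet{EH}, whose subproblem has a squared-norm penalty in place of a ball. We use the same principle. What we add is that one inexact ball-constrained solve per update suffices, with no search for the radius. Our clipping of the weight is the momentum damping of \citet{CHJJS}. The restart test is in the spirit of \citet{AKL}. Adding the squared radius to the potential follows \citet{KR}.

\paragraph{Tools.}
The lower bounds use a resisting oracle \citep{NY}; see \citet{GL} for resisting global linear oracles. Lemma~\ref{lem:dominate} uses a determinant argument familiar from online subspace embeddings \citep{WY}. The sampling identity behind Theorem~\ref{thm:primal} is related to the formula of \citet{Owen} for the Shapley value, and to the recovery of subgradients from values in \citet{LSV}. The radius update in that theorem is a perceptron step.

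\section{Algorithm and assumptions}\label{sec:algorithm}

\subsection{Problem and oracle}
Let $\X$ be nonempty, closed and convex. Let $f$ be differentiable on a neighborhood of $\X$ and convex on $\X$, with
\begin{equation}\label{eq:smooth}
f(y)\le f(x)+\inner{\nabla f(x)}{y-x}+\frac L2\|y-x\|_2^2\qquad(x,y\in\X)
\end{equation}
for a known $L>0$. The set $\Xs$ of minimizers is assumed nonempty. We write $f_\star$ for the optimal value, $\Delta(x)=f(x)-f_\star$, and $\dist$ for Euclidean distance.

\begin{assumption}[Quadratic growth]\label{ass:qg}
For some $\alpha\in(0,L]$, we have $\Delta(x)\ge\frac\alpha2\dist(x,\Xs)^2$ on $\X$. We set $\kappa=L/\alpha$.
\end{assumption}

The trust regions use a norm $\|\cdot\|$, scaled so that
\begin{equation}\label{eq:norm}
\|x\|\le\|x\|_2\le\rho\|x\|\qquad(x\in\R^d).
\end{equation}
Its dual norm then satisfies $\|\lambda\|_2\le\|\lambda\|_*$. We have $\rho=\sqrt d$ for $\ell_\infty$, and $\rho=\sqrt n$ for the spectral norm on $n\times n$ matrices.

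\begin{definition}[Certified local oracle]\label{def:oracle}
Fix a tolerance $\delta\ge0$. A query consists of a cost $g\in\R^d$, a center $v\in\R^d$ and a radius $t>0$. The oracle returns one of two answers.
\begin{itemize}[leftmargin=2.5em]
\item[(P)] A point $z\in\X$ with $\|z-v\|\le(1+\delta)t$, and a multiplier $\lambda$ with
\[
\inner g{z-u}\le\inner\lambda{u-v}-t\|\lambda\|_*\qquad(u\in\X).
\]
\item[(S)] A separator $\lambda\ne0$ with $0\le\inner\lambda{u-v}-t\|\lambda\|_*$ for all $u\in\X$.
\end{itemize}
The oracle is \emph{exact} if $\delta=0$.
\end{definition}

Answer (P) certifies that $z$ is at least as good as every point of $\X\cap\B(v,t)$. Answer (S) certifies that $\X$ misses the open ball. For a linear program over a cube, $\lambda$ collects the multipliers of the added bounds in an optimal dual solution or in a Farkas certificate.

An exact answer always exists. If $\X$ misses the open ball, separation gives (S). Otherwise let $z$ solve \eqref{eq:local}. The sum rule for normal cones gives $\lambda$ with $\inner\lambda{z-v}=t\|\lambda\|_*$ and $\inner{g+\lambda}{u-z}\ge0$ for $u\in\X$, which is (P).

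\subsection{Choosing the step and the center}
Put
\[
D=(1+\delta)\rho,\qquad M=64LD^2.
\]
The method keeps a feasible iterate $x_k$, the last oracle point $z_k$, a center $v_k$ that may be infeasible, and an accumulated weight $A_k$. It proposes a weight $b_k$, as an accelerated gradient method would, and makes one query.

Accepting a weight $a$ moves the center by $a\lambda$. We accept the largest $a\le b_k$ for which this move has Euclidean length at most $t_k$. An update is \emph{full} if the whole proposal is accepted. A separator earns no weight, but it still moves the center by $t_k$.

\subsection{Updating the radius}
A full update halves the radius. Every other update has moved the center by a whole radius, and multiplies the radius by $5/4$. Algorithm~\ref{alg:epoch} repeats these steps until the weight reaches a target $B$. We use the conventions $t/0=\infty$ for $t>0$ and $0/0=0$.

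\begin{algorithm}[H]
\caption{\textsc{Epoch}$(x_0,t_0,B)$: short-step \alg{BroxGD} with a moving center}\label{alg:epoch}
\begin{algorithmic}[1]
\State Set $z_0=v_0=x_0$, $A_0=0$ and $k=0$.
\While{$A_k<B$}
\State Set $b_k=\min\Bigl\{\dfrac{1+\sqrt{1+4MA_k}}{2M},\,B-A_k\Bigr\}$ and $y_k=\dfrac{A_kx_k+b_kz_k}{A_k+b_k}$.
\State Query the oracle at $(\nabla f(y_k),v_k,t_k)$.
\If{the answer is a pair $(z,\lambda)$}
\State Set $z_{k+1}=z$, $a_k=\min\{b_k,t_k/\|\lambda\|_2\}$ and $w_k=a_k\lambda$.
\Else
\State Set $z_{k+1}=z_k$, $a_k=0$ and $w_k=t_k\lambda/\|\lambda\|_2$.
\EndIf
\State Set $A_{k+1}=A_k+a_k$, $x_{k+1}=x_k+\dfrac{a_k}{A_{k+1}}(z_{k+1}-x_k)$ and $v_{k+1}=v_k+w_k$.
\State Set $t_{k+1}=t_k/2$ if $a_k=b_k$, and $t_{k+1}=5t_k/4$ otherwise. Increase $k$.
\EndWhile
\State \Return $(x_k,t_k)$.
\end{algorithmic}
\end{algorithm}

An epoch contracts the error once $B\ge4/\alpha$. Algorithm~\ref{alg:main} finds a suitable $B$ by comparing the progress of consecutive epochs. It evaluates $f$ once per epoch. All values and gradients are taken at feasible points.

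\begin{algorithm}[H]
\caption{Adaptive restarts}\label{alg:main}
\begin{algorithmic}[1]
\Require $x_0\in\X$, $t_0>0$, $L$ and $D$.
\State Set $(x,t)=(x_0,t_0)$, $B=1/L$ and $\Theta_{\rm old}=\infty$.
\Loop
\State Compute $(x',t')=\textsc{Epoch}(x,t/2,B)$ and $\Theta=f(x)-f(x')+\dfrac{t^2-t'^2}{2B}$.
\State If $\Theta>\Theta_{\rm old}/2$, set $B\gets4B$ and $\Theta_{\rm old}\gets\infty$. Otherwise set $\Theta_{\rm old}\gets\Theta$.
\State Set $(x,t)\gets(x',t')$ and report $x$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Convergence under quadratic growth}\label{sec:convergence}
Full updates build up weight at the accelerated rate. All other updates enlarge the radius. A potential keeps the radius bounded, so the other updates cannot outnumber the full ones by much. The main bound comes first, followed by the three lemmas behind it. Proofs are in Appendix~\ref{app:upper}.

\begin{theorem}[Total oracle complexity]\label{thm:main}
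Under the assumptions of Section~\ref{sec:algorithm}, let $V_0=\Delta(x_0)+Lt_0^2/2$ and $0<\varepsilon<V_0$. After at most
\begin{equation}\label{eq:main}
720\,(1+\delta)\rho\sqrt\kappa\left(\log_2\frac{V_0}\varepsilon+6\right)+3\log\frac{32V_0}{\alpha t_0^2}
\end{equation}
oracle calls, Algorithm~\ref{alg:main} has reported a point $x\in\X$ with $\Delta(x)\le\varepsilon$. All later reports have the same property.
\end{theorem}

We have not optimized the constants. Without quadratic growth, a single epoch gives a rate of order $1/k^2$.

\begin{theorem}[Convex objectives]\label{thm:convex}
Drop Assumption~\ref{ass:qg} and run Algorithm~\ref{alg:epoch} with $B=\infty$. Let $R=\dist(x_0,\Xs)$ and $k_0=3\log(1+R^2/t_0^2)$. For every $k>k_0$,
\[
\Delta(x_k)\le\frac{3200\,LD^2(R^2+t_0^2)}{(k-k_0)^2}.
\]
\end{theorem}

\subsection{Radius control}
The center can leave $\X$, but it stays close to a known feasible point.

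\begin{lemma}[Invariant]\label{lem:invariant}
In Algorithm~\ref{alg:epoch}, $\|z_k-v_k\|_2\le4Dt_k$ and $\|z_{k+1}-z_k\|_2\le5Dt_k$.
\end{lemma}

The error of the linear model is therefore a small multiple of $t_k^2$. In a full update, the shrinking radius pays for this error. In any other update, the move of the center pays for it.

\begin{lemma}[Potential]\label{lem:potential}
For every $u\in\X$, the following quantity is nonincreasing in $k$:
\[
\Phi_k(u)=A_k\bigl(f(x_k)-f(u)\bigr)+\tfrac12\|v_k-u\|_2^2+\tfrac12t_k^2.
\]
\end{lemma}

\subsection{Progress of an epoch}
For an epoch of Algorithm~\ref{alg:main}, let $E=\Delta(x)+t^2/(2B)$ and $E'=\Delta(x')+t'^2/(2B)$. The algorithm observes $\Theta=E-E'$.

\begin{lemma}[Contraction and error bound]\label{lem:epoch}
The epoch terminates, and it contains at most $2\sqrt{MB}+1$ full updates. Moreover,
\begin{equation}\label{eq:epoch}
\Theta>0,\qquad E\le\Bigl(3+\frac4{\alpha B}\Bigr)\Theta,\qquad E'\le\frac E4\quad\text{if }\alpha B\ge4.
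\end{equation}
\end{lemma}

\section{The role of the trust region}\label{sec:role}

\subsection{A scalar radius at the iterate}
Changing only the radius rule of the short-step method does not help when the region is a cube. The proofs for this subsection and the next are in Appendix~\ref{app:radii}.

\begin{proposition}[No scalar rule avoids $d\kappa$]\label{prop:slow}
Let $d\ge2$, $\X=\R^d$, $f(x)=\frac12x_1^2+\frac\kappa2\sum_{i\ge2}x_i^2$, $L=\kappa$ and $x_0=\e_1$. Let $z_k$ be a vertex minimizing $\inner{\nabla f(x_k)}{\cdot}$ over the cube with center $x_k$ and arbitrary radius $t_k>0$. Take the short step
\begin{equation}\label{eq:short}
x_{k+1}=x_k+\min\Bigl\{1,\frac{\inner{\nabla f(x_k)}{x_k-z_k}}{L\|z_k-x_k\|_2^2}\Bigr\}(z_k-x_k).
\end{equation}
Then $\Delta(x_k)\ge\Delta(x_0)/4$ for all $k\le d\kappa/4$.
\end{proposition}

\subsection{Coordinatewise radii in place of multipliers}
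The same short step becomes fast when each coordinate has its own radius. In this subsection the oracle returns an exact minimizer over $\X$ intersected with a box, and nothing else.

Fix a center $\bar x\in\X$. For an iterate $x\in\X$ and radii $b\in\R^d_+$, one call evaluates the local gap
\[
\phi_x(b)=\max\{\inner{\nabla f(x)}{x-z}:\ z\in\X,\ |z_i-\bar x_i|\le b_i\text{ for all }i\}.
\]
A large gap gives descent. If the gap is small while the error is large, some radius is too small. Algorithm~\ref{alg:stage} then uses a randomized bisection to select a radius to enlarge.

\begin{algorithm}[H]
\caption{\textsc{Stage}$(\bar x,\Gamma)$: short steps with coordinatewise radii}\label{alg:stage}
\begin{algorithmic}[1]
\State Set $R=\sqrt{2\Gamma/\alpha}$, $r=R\,\bigl(\log(2d)/(d\kappa)\bigr)^{1/4}$, $x=\bar x$, $w=0\in\R^d$ and $n=0$.
\While{$\|w\|_2\le3R$ and $n<256R^2/r^2$}
\State Compute $G=\phi_x(w+2r\one)$ and a maximizer $z$.
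\If{$G\ge\Gamma/4$}
\State Move $x$ toward $z$ by the short step \eqref{eq:short}.
\Else
\State Increase $n$. Draw $\xi\in(0,1)^d$ and $\tau\in(-\Gamma,\Gamma)$ uniformly and independently.
\State Let $i_1,\dots,i_d$ list the coordinates by increasing $\xi_i$.
\State Put $b^0=w+r\xi$ and $b^j=b^{j-1}+r\e_{i_j}$ for $j=1,\dots,d$.
\If{$\phi_x(b^0)<\tau\le\phi_x(b^d)$}
\State Find $j$ with $\phi_x(b^{j-1})<\tau\le\phi_x(b^j)$ by bisection. Add $r/8$ to $w_{i_j}$.
\EndIf
\EndIf
\EndWhile
\State \Return $x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Minimizers suffice]\label{thm:primal}
Let $f$ and $\X$ be as in Section~\ref{sec:algorithm}, and let $\Delta(\bar x)\le\Gamma$. Algorithm~\ref{alg:stage} makes
\[
T=O\bigl(\kappa+\sqrt{d\kappa\log2d}\bigr)
\]
calls and returns $x\in\X$ with $f(x)\le f(\bar x)$. With probability at least $3/4$, it achieves $\Delta(x)\le\Gamma/2$.

Consequently, given $\Gamma_0\ge\Delta(x_0)$, $\varepsilon\in(0,\Gamma_0)$ and $\gamma\in(0,1/2]$, error $\varepsilon$ is reached with probability at least $1-\gamma$ in $O(T\ell\log(\ell/\gamma))$ calls, where $\ell=\lceil\log_2(\Gamma_0/\varepsilon)\rceil$.
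\end{theorem}

Unlike Algorithm~\ref{alg:main}, this method takes $\alpha$ and an initial error bound as inputs.

\subsection{Lower bounds}
A \emph{method} now means any deterministic procedure that knows $f$ completely and is given the feasible point $x_0=0$. It makes $N$ adaptive queries to a certified oracle and outputs a point $\hat x$. Its costs, centers, radii and computations are unrestricted.

We say that $f$ \emph{forces error $\eta$} if, for every method, there are a linear subspace $\X$ and a valid oracle such that $\hat x\notin\X$ or $\Delta(\hat x)\ge\eta$. In the next two theorems $f\ge0$ and $f(0)=1/2$, so the initial error is at most $1/2$. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}[Lower bound for a fixed norm]\label{thm:lower}
Suppose that $\|x\|_\infty\le\|x\|$ for all $x$. Suppose also that $\|x\|\le\nu\|x\|_\infty$ for all $x$ supported in some set $P$ of $m\le d/2$ coordinates. Let $\delta>0$, $\kappa\ge1$ and
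\[
1\le N\le\min\Bigl\{\frac m4,\ \frac d{10+4\log_2d}\Bigr\}.
\]
Then a quadratic whose Hessian has eigenvalues $1$ and $\kappa$ forces error
\[
\frac12\exp\Bigl(-\frac{12\,\nu N}{\delta\sqrt{m\kappa}}\Bigr).
\]
\end{theorem}

For $\ell_p$ with $2\le p\le\infty$, take $m=\lfloor d/2\rfloor$ and $\nu=m^{1/p}$. For the spectral norm on square matrices, take $P$ to be the diagonal and $\nu=1$. In both cases $\sqrt m/\nu\ge\rho/\sqrt3$. Thus the factor $\rho\sqrt\kappa$ in \eqref{eq:main} is optimal for fixed $\delta>0$, in the stated range of $N$.

\begin{corollary}[Complexity of successive linear programming]\label{cor:tight}
Consider cubes in dimension $d\ge2$ with tolerance $\delta\in(0,1]$. Suppose a bound $\Gamma_0\ge\Delta(x_0)$ is given, and let $0<\varepsilon\le\Gamma_0/2$. The least number $N_\star$ of calls with which a deterministic method can guarantee a feasible point of error at most $\varepsilon$ satisfies
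\[
\min\Bigl\{\frac d{10+4\log_2d},\ \frac\delta{21}\sqrt{d\kappa}\log\frac{\Gamma_0}\varepsilon\Bigr\}\le N_\star\le C\sqrt{d\kappa}\log\frac{\Gamma_0}\varepsilon,
\]
where $C$ is an absolute constant.
\end{corollary}
\begin{proof}
For the upper bound, take $t_0=\sqrt{\Gamma_0/L}$ in Theorem~\ref{thm:main}. Then $V_0\le3\Gamma_0/2$, and the last term of \eqref{eq:main} is at most $3\log(48\kappa)$. For the lower bound, rescale Theorem~\ref{thm:lower} and use $\nu=1$ and $m=\lfloor d/2\rfloor\ge d/3$.
\end{proof}

Freedom to reshape the box does not remove the dependence on the dimension. A \emph{box query} has a cost $g$, a center $v$ and radii $r_1,\dots,r_d>0$. It is answered as in Definition~\ref{def:oracle}, with $t=1$ and $\|x\|=\max_i|x_i|/r_i$. The radii may change at every call.

\begin{theorem}[Arbitrary boxes]\label{thm:boxes}
Let $d\ge4096$, $b=\lfloor\sqrt d\rfloor$ and $1\le N\le b/16$. Against methods that make box queries, the function $f(x)=\frac12\|x-\e_1\|_2^2$ forces error
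\begin{enumerate}[label=\textup{(\alph*)}]
\item $\frac12\exp\bigl(-36N/(\delta b)\bigr)$ if $\delta>0$;
\item $\frac12\exp\bigl(-18\sqrt{N^3/d}\bigr)$ for every $\delta\ge0$, including exact oracles.
\end{enumerate}
\end{theorem}

\section{Conclusion}
Linear minimization over boxes solves smooth convex problems with quadratic growth using a number of calls that grows only as the square root of the dimension. The speedup can come from moving the center along the multipliers, or from learning one radius per coordinate. For cubes and a fixed positive tolerance, $\sqrt{d\kappa}\log(1/\varepsilon)$ is the optimal deterministic order in high dimension. Unlike the Euclidean local oracle, the box oracle is polynomially weaker than projection for deterministic methods.

Three questions remain open. These are the exponent of $d$ for exact solves, the joint dependence on $d$ and $\kappa$ for arbitrary boxes, and lower bounds for randomized methods. All our results count oracle calls, and we make no claim about running time.

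\appendix
\section{Proofs of the upper bounds}\label{app:upper}
The points $x_k,y_k,z_k$ are convex combinations of feasible points, so they lie in $\X$. We always have $\|w_k\|_2\le t_k$, with equality when the update is not full.

\subsection{The invariant and the potential}
\begin{proof}[Proof of Lemma~\ref{lem:invariant}]
We use induction, starting from $z_0=v_0$. After an answer (P), \eqref{eq:norm} gives $\|z_{k+1}-v_k\|_2\le Dt_k$. Hence $\|z_{k+1}-z_k\|_2\le5Dt_k$. Since $D\ge1$ and $t_{k+1}\ge t_k/2$,
\[
\|z_{k+1}-v_{k+1}\|_2\le(D+1)t_k\le4Dt_{k+1}.
\]
After an answer (S), we have $z_{k+1}=z_k$ and $\|z_{k+1}-v_{k+1}\|_2\le4Dt_k+t_k\le5Dt_k=4Dt_{k+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Drop the index $k$, mark index $k+1$ by a plus sign, and let $g=\nabla f(y)$. Multiply the inequality in (P) by $a$, or the one in (S) by $t/\|\lambda\|_2$. Using $\|w\|_*\ge\|w\|_2$ and $t\ge\|w\|_2$, both cases give
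\begin{equation}\label{eq:dual}
a\inner g{z^+-u}\le\inner w{u-v}-\|w\|_2^2
=\tfrac12\|v-u\|_2^2-\tfrac12\|v^+-u\|_2^2-\tfrac12\|w\|_2^2.
\end{equation}

Let $\tilde x=(Ax+bz^+)/(A+b)$, so that $\tilde x-y=b(z^+-z)/(A+b)$. The choice of $b$ ensures $Mb^2\le A+b$. Apply \eqref{eq:smooth}, and then convexity and Lemma~\ref{lem:invariant}:
\begin{align*}
(A+b)f(\tilde x)&\le A\bigl[f(y)+\inner g{x-y}\bigr]+b\bigl[f(y)+\inner g{z^+-y}\bigr]+\frac L{2M}\|z^+-z\|_2^2\\
&\le Af(x)+bf(u)+b\inner g{z^+-u}+\tfrac{25}{128}t^2.
\end{align*}
Put $\theta=a/b\in[0,1]$. Then $A^+x^+=(1-\theta)Ax+\theta(A+b)\tilde x$, and the two coefficients sum to $A^+$. Convexity gives
\[
A^+f(x^+)\le Af(x)+af(u)+a\inner g{z^+-u}+\tfrac{25}{128}t^2.
\]
Together with \eqref{eq:dual}, this yields
\[
\Phi^+(u)-\Phi(u)\le\tfrac{25}{128}t^2-\tfrac12\|w\|_2^2+\tfrac12\bigl((t^+)^2-t^2\bigr).
\]
For a full update, the right-hand side is at most $(\frac{25}{128}-\frac38)t^2<0$. For any other update, it equals $(\frac{25}{128}-\frac12+\frac9{32})t^2<0$.
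\end{proof}

\subsection{Counting the updates}
We record two elementary facts. First, consider a full update with $b_k<B-A_k$. Then $Mb_k^2=A_{k+1}$, so
\begin{equation}\label{eq:growth}
\sqrt{A_{k+1}}-\sqrt{A_k}\ge\frac{b_k}{2\sqrt{A_{k+1}}}=\frac1{2\sqrt M}.
\end{equation}
Second, suppose that $F$ halvings and $U$ enlargements take the radius from $t_0$ to a value at most $\bar t$, where $\bar t\ge t_0$. Then $U\log\frac54\le F\log2+\log(\bar t/t_0)$, and hence
\begin{equation}\label{eq:count}
F+U\le5F+3\log(\bar t^{\,2}/t_0^2).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Lemma~\ref{lem:potential}, at a solution nearest to $x_0$, gives $2A_k\Delta(x_k)+t_k^2\le R^2+t_0^2$. By \eqref{eq:count}, the first $k$ updates include $F\ge(k-k_0)/5$ full ones. By \eqref{eq:growth}, $A_k\ge F^2/(4M)$. Thus $\Delta(x_k)\le50M(R^2+t_0^2)/(k-k_0)^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
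A full update with $b_k=B-A_k$ ends the epoch. By \eqref{eq:growth}, there are at most $2\sqrt{MB}$ other full updates. Lemma~\ref{lem:potential} at a solution bounds the radii, so \eqref{eq:count} bounds the number of all updates. The epoch therefore ends, with weight exactly $B$.

Let $v'$ be the final center and put $\sigma=\|v'-x\|_2$. The initial radius is $t/2$, so Lemma~\ref{lem:potential} gives
\begin{equation}\label{eq:endpoints}
B\bigl(f(x')-f(u)\bigr)+\tfrac12\|v'-u\|_2^2+\tfrac12t'^2\le\tfrac12\|x-u\|_2^2+\tfrac18t^2\qquad(u\in\X).
\end{equation}
The choice $u=x$ yields
\begin{equation}\label{eq:theta}
\Theta\ge\frac{\sigma^2}{2B}+\frac{3t^2}{8B}>0.
\end{equation}
Now let $u$ be the solution nearest to $x$, and put $R=\|x-u\|_2$. Then $R^2\le2\Delta(x)/\alpha$ and $\|v'-u\|_2\ge|R-\sigma|$. From \eqref{eq:endpoints},
\[
E'\le\frac{t^2}{8B}+\frac{R^2-(R-\sigma)^2}{2B}.
\]
In particular $E'\le t^2/(8B)+\Delta(x)/(\alpha B)$, which is at most $E/4$ when $\alpha B\ge4$. For every $B$, the same estimate and \eqref{eq:theta} give
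\[
E'\le\frac{t^2}{8B}+\frac{\sigma R}B\le\frac{t^2}{8B}+\frac{\sigma^2}{\alpha B^2}+\frac{\alpha R^2}4\le\frac\Theta3+\frac{2\Theta}{\alpha B}+\frac E2.
\]
Substituting $E'=E-\Theta$ gives $E\le(\frac83+\frac4{\alpha B})\Theta$.
\end{proof}

\subsection{Total oracle count}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The quantity $E$ starts at $V_0$ and bounds $\Delta(x)$ from above. Neither an epoch nor an increase of $B$ increases it. It therefore suffices to count the calls in the epochs that start with $E>\varepsilon$.

Let $\bar B$ be the least number of the form $4^n/L$, $n\ge0$, with $\alpha\bar B\ge4$. Then $\alpha\bar B<16$. For two consecutive epochs with $B=\bar B$, the contraction in \eqref{eq:epoch} shows that the second value of $\Theta$ is at most one third of the first. Hence $B$ never exceeds $\bar B$.

Fix a level $B=4^{-i}\bar B$ with $i\ge0$, and put $\ell=\log_2(V_0/\varepsilon)$. Suppose that its epochs $0,\dots,J-1$ all start with $E>\varepsilon$, where $J\ge2$. The test did not increase $B$ after epochs $0,\dots,J-2$. So epoch $J-2$ has $\Theta\le2^{2-J}V_0$. Since $3+4/(\alpha B)\le4^{i+1}$, \eqref{eq:epoch} gives $\varepsilon<4^{i+1}2^{2-J}V_0$. Thus $J\le\ell+2i+4$, and this also holds when $J\le1$.

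Including the halving at its start, an epoch at this level halves the radius at most
\[
2\sqrt{MB}+2\le18D\sqrt{LB}\le72D\sqrt\kappa\,2^{-i}
\]
times. Here we used $LB\ge1$ and $L\bar B<16\kappa$. The total number of halvings therefore satisfies
\[
F\le72D\sqrt\kappa\sum_{i\ge0}2^{-i}(\ell+2i+4)=144D\sqrt\kappa\,(\ell+6).
\]
The last counted epoch ends with $t'^2\le2BE'\le32V_0/\alpha$. Every call halves or enlarges the radius, so \eqref{eq:count} gives \eqref{eq:main}.
\end{proof}

\section{Radius variants}\label{app:radii}

\subsection{Scalar radii}
\begin{proof}[Proof of Proposition~\ref{prop:slow}]
Since $z_k$ is a vertex, the step changes every coordinate by the same amount $s_k\le\|\nabla f(x_k)\|_1/(d\kappa)$. A nonzero coordinate moves in the direction of zero. Hence coordinates $2,\dots,d$ share an absolute value $p_k$, with $p_0=0$ and $p_{k+1}=|p_k-s_k|$.

Suppose that $0<(x_k)_1\le1$ and $p_k\le1/(d\kappa)$. Then $s_k\le1/(d\kappa)+p_k$. It follows that $p_{k+1}\le1/(d\kappa)$ and $s_k\le2/(d\kappa)$. By induction, $(x_k)_1\ge1-2k/(d\kappa)\ge1/2$ for $k\le d\kappa/4$.
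\end{proof}

\subsection{Coordinatewise radii}
\begin{proof}[Proof of Theorem~\ref{thm:primal}]
Call a pass through the loop a \emph{descent} if $G\ge\Gamma/4$, and a \emph{probe} otherwise.

\emph{Number of calls.} The vector $w$ only grows, so both $x$ and $z$ lie in the box with radii $w+2r\one$. Thus $\|z-x\|_2\le\Omega:=6R+4r\sqrt d$. The short step minimizes the upper model \eqref{eq:smooth} along the segment. Comparing it with the coefficient $\Gamma/(4L\Omega^2)\le1$ shows that a descent lowers $f$ by at least $\Gamma^2/(32L\Omega^2)$. The number of descents is therefore at most
\begin{equation}\label{eq:descents}
32L\Omega^2/\Gamma=O\bigl(\kappa+d\kappa r^2/R^2\bigr).
\end{equation}
There are at most $\lceil256R^2/r^2\rceil$ probes, and each makes $O(\log2d)$ calls. The choice of $r$ gives the bound $T$.

\emph{The law of a probe.} Condition on the past and write $\phi=\phi_x$. This function is finite and nondecreasing on $\R^d_+$. It is concave because $\X$ is convex. In the open orthant it is therefore locally Lipschitz and almost everywhere differentiable. Also
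\[
\phi(0)=\inner{\nabla f(x)}{x-\bar x}\ge f(x)-f(\bar x)\ge-\Gamma.
\]
All values $\phi(b^j)$ thus lie in $[-\Gamma,\Gamma/4]$. Given $\xi$, the probe selects $i_j$ with probability $(\phi(b^j)-\phi(b^{j-1}))/(2\Gamma)$.

For $s\in(0,1)$, define the random vector $b(s)$ by
\[
b(s)_l=w_l+r\bigl(\xi_l+\one\{\xi_l\le s\}\bigr).
\]
It is uniformly distributed on the cube $w+r(s,s+1)^d$. Condition on $\xi_i=s$. When coordinate $i$ is raised, the other coordinates agree with those of $b(s)$, and coordinate $i$ passes from $w_i+rs$ to $w_i+r(s+1)$. By the fundamental theorem of calculus, the mean increment of $\phi$ is $r$ times the average of $\partial_i\phi$ over that cube. So coordinate $i$ is selected with probability
\begin{equation}\label{eq:law}
\pi_i=\frac r{2\Gamma}\int_0^1\E\,\partial_i\phi(b(s))\,ds.
\end{equation}

\emph{Progress of a probe.} Let $x_\star$ be the solution nearest to $\bar x$, and put $w^\star_i=|(x_\star-\bar x)_i|$. Quadratic growth gives $\|w^\star\|_2\le R$. Suppose that $\Delta(x)>\Gamma/2$. Convexity of $f$ gives $\phi(w^\star)\ge\Delta(x)>\Gamma/2$. At a point of differentiability $b$ with $w\le b\le w+2r\one$, concavity and $\nabla\phi(b)\ge0$ imply
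\[
\frac\Gamma4\le\phi(w^\star)-\phi(b)\le\inner{\nabla\phi(b)}{w^\star-b}\le\inner{\nabla\phi(b)}{w^\star-w}.
\]
By \eqref{eq:law}, $\sum_i\pi_i(w^\star_i-w_i)\ge r/8$. Since $\sum_i\pi_i\le1$, the updated vector $w^+$ satisfies
\[
\E\|w^+-w^\star\|_2^2\le\|w-w^\star\|_2^2-2\cdot\frac r8\cdot\frac r8+\frac{r^2}{64}=\|w-w^\star\|_2^2-\frac{r^2}{64}.
\]

Consider $Y=\|w-w^\star\|_2^2+nr^2/64$, stopped when $\Delta(x)\le\Gamma/2$ or the loop ends. It is a nonnegative supermartingale with a bounded number of steps, and it starts at a value at most $R^2$. Either exit condition of the loop implies $Y\ge4R^2$. By Markov's inequality, the loop ends with $\Delta(x)>\Gamma/2$ with probability at most $1/4$.

\emph{Repetition.} For $j=0,\dots,\ell-1$, run $\lceil\log_4(\ell/\gamma)\rceil$ stages with $\Gamma=2^{-j}\Gamma_0$, each from the previous output. Stop any stage that exceeds the bound \eqref{eq:descents}; this can happen only after an earlier failure. The objective never increases. Given success for the earlier values of $j$, each $j$ therefore fails with probability at most $\gamma/\ell$. A union bound completes the proof.
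\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}
The adversary keeps one direction $q$ whose feasibility is undecided. At each call it attaches to $q$ a small vector $h$ with a spike in an unused coordinate. The trust region then limits how far the answer can move along $q+h$. This leaves room to attach a flat vector $\zeta$ of large Euclidean length, which makes the revealed direction almost useless.

\subsection{A resisting oracle on subspaces}
Let $H$ be a positive diagonal matrix and write $\inner xy_H=x^\top Hy$. Orthogonality is Euclidean unless $H$ is mentioned. Let $c$ be a coordinate vector with $\|c\|_H=1$, and set $f(x)=\frac12\|x-c\|_H^2$.

The \emph{normal} of an answer is $g+\lambda$ in case (P), and $\lambda$ in case (S). If $\X$ is a subspace, the inequality in the answer holds on $\X$ exactly when it holds at $u=0$ and the normal is orthogonal to $\X$.

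The adversary stores a subspace $V$, a vector $q$, the list $\mathcal N$ of past normals, and a list $\mathcal G$ of \emph{generators}. Initially $V=\{0\}$, $q=c$, $\mathcal N=\emptyset$ and $\mathcal G=\{c\}$. A repeated query receives its earlier answer. Otherwise there are two kinds of move.

A \emph{direct move} returns a separator that is valid for $V+\R q$ and adds it to $\mathcal N$. A \emph{hiding move} with parameter $\Lambda>0$ has four steps.
\begin{enumerate}
\item Choose $h$ orthogonal to $\mathcal N$ and $H$-orthogonal to $\mathcal G$, with $\|h\|_H^2=1/\Lambda$. Add it to $\mathcal G$.
\item Take an exact answer to the query for the subspace $V+\R(q+h)$, and add its normal to $\mathcal N$. In case (P), call its point $z'$ and define $s$ by $z'\in V+s(q+h)$.
\item Choose $\zeta$ orthogonal to $g$ and to $\mathcal N$, and $H$-orthogonal to $\mathcal G$, with $Z:=\|\zeta\|_H^2\ge\Lambda$. In case (P), require also that $z=z'+s\zeta$ satisfy $\|z-v\|\le(1+\delta)t$. Add $\zeta$ to $\mathcal G$. Return the answer of step 2, with $z$ in place of $z'$.
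\item With $\beta=1+1/\Lambda$, replace $V$ and $q$ by
\[
V^+=V+\R(q+h+\zeta),\qquad q^+=\frac{q+h-(\beta/Z)\zeta}{\sqrt{\beta(1+\beta/Z)}}.
\]
\end{enumerate}

\begin{lemma}[Resisting oracle]\label{lem:resist}
Suppose that any $N$ adaptive queries can be answered by direct moves and hiding moves with parameter $\Lambda$. Then $f$ forces error $\frac12e^{-3N/\Lambda}$.
\end{lemma}
\begin{proof}
We maintain two properties.
\begin{enumerate}[label=(\roman*)]
\item $\|q\|_H=1$, the vector $q$ is $H$-orthogonal to $V$, and $V+\R q\subseteq\operatorname{span}\mathcal G$.
\item Every past answer is valid for both $V$ and $V+\R q$.
\end{enumerate}
A direct move preserves both. In a hiding move, $q$, $h$ and $\zeta$ are $H$-orthogonal to each other and to $V$, and $\|q+h\|_H^2=\beta$. This gives (i) for $V^+$ and $q^+$. Moreover,
\[
V^++\R q^+=V+\R(q+h)+\R\zeta.
\]
The old normals are orthogonal to $V$, $q$, $h$ and $\zeta$. The new normal is orthogonal to $V$, $q+h$ and $\zeta$. All returned points lie in $V^+$. Since $\inner gz=\inner g{z'}$, the new inequality still holds at $u=0$. This proves (ii).

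Both $h$ and $\zeta$ are $H$-orthogonal to $c$. A hiding move therefore divides $\inner cq_H^2$ by
\[
\beta(1+\beta/Z)\le\beta(1+\beta/\Lambda)\le\beta^3\le e^{3/\Lambda}.
\]
After $N$ calls, $\inner cq_H^2\ge e^{-3N/\Lambda}$.

Extend the oracle to unasked queries by exact answers. By (ii), the method outputs the same point $\hat x$ on $V$ and on $V+\R q$. If $\hat x\notin V$, choose $\X=V$. Otherwise choose $\X=V+\R q$. By (i),
\[
\Delta(\hat x)\ge\min_Vf-\min_{V+\R q}f=\tfrac12\inner cq_H^2.\qedhere
\]
\end{proof}

\subsection{Flat vectors and spikes}
The vectors $\zeta$ come from a standard fact. A subspace of $\R^m$ defined by $k$ equations contains a vector $\xi$ such that
\begin{equation}\label{eq:flat}
\|\xi\|_\infty\le1\quad\text{and at least $m-k$ entries of $\xi$ equal $\pm1$}.
\end{equation}
Indeed, any vertex of the intersection of the subspace with $[-1,1]^m$ has this property.

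The vectors $h$ need more care. They must be orthogonal to all past normals, which the method can make dense, while leaving most coordinates unused. Write $w_S$ for the restriction of $w$ to an index set $S$. Say that $S$ \emph{dominates} a subspace $W$ if $\|w\|_\infty\le\|w_S\|_2$ for all $w\in W$. Enlarging $S$ preserves this property.

\begin{lemma}[Spikes]\label{lem:dominate}
Work in a coordinate space of dimension at most $d$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $S$ dominates $W$ and $j\notin S$, there is a vector $h^j=\e_j-y^j$ orthogonal to $W$, where $y^j$ is supported in $S$ and $\|y^j\|_2\le1$.
\item Let $W$ grow from $\{0\}$ one dimension at a time, and let arbitrary indices be added to $S$ in between. Domination can be restored online after each growth step by adding indices to $S$. The total number of these repair indices is at most $(2+\log_2d)\dim W$.
\end{enumerate}
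\end{lemma}
\begin{proof}
For (a), the map $w_S\mapsto w_j$ is a well-defined linear functional of norm at most one on $W_S=\{w_S:w\in W\}$. Let $y^j$ represent it.

For (b), let $\Psi(W,S)\in[0,1]$ be the Gram determinant of a basis of $W$ restricted to $S$, divided by the Gram determinant of the basis itself. It does not depend on the basis, and it is nondecreasing in $S$. We set $\Psi(\{0\},S)=1$.

Suppose that $S$ dominates $W$, and that $W$ grows to $W'$. Choose $w\in W'\setminus W$ with $w_S$ orthogonal to $W_S$. Let $j$ maximize $|w_j|$ and put $S'=S\cup\{j\}$. If $j\notin S$, every $p\in W$ satisfies
\[
\|(w-p)_{S'}\|_2^2\ge\|p_S\|_2^2+(w_j-p_j)^2\ge p_j^2+(w_j-p_j)^2\ge w_j^2/2.
\]
If $j\in S$, the left-hand side is at least $\|w_S\|_2^2\ge w_j^2$. In both cases
\[
\frac{\Psi(W',S')}{\Psi(W,S')}=\frac{\dist(w_{S'},W_{S'})^2}{\dist(w,W)^2}\ge\frac{w_j^2/2}{d\,w_j^2}=\frac1{2d}.
\]
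In particular, $\Psi$ stays positive.

By the matrix determinant lemma, adding a new index $i$ to $S'$ multiplies $\Psi(W',S')$ by
\[
1+\max_{0\ne p\in W'}\frac{p_i^2}{\|p_{S'}\|_2^2}.
\]
While domination fails, some new index makes this factor larger than two. Add it and repeat. Since $\Psi\le1$, there are at most $\log_2(2d)\dim W$ such additions in total. Each growth step adds at most one further index, namely $j$.
\end{proof}

In the proofs below, we restore domination before each call, and we call an index \emph{unused} if it lies outside $S$. The vector $c$ always belongs to $W$, so its coordinate belongs to $S$.

\subsection{A fixed norm}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Q$ be the complement of $P$. Let $H$ equal $1$ on $Q$ and $\kappa$ on $P$, and let $c$ be a coordinate vector in $Q$. Set
\[
\Lambda=\frac{\delta\sqrt{m\kappa}}{4\nu}.
\]
Apply Lemma~\ref{lem:dominate} in $\R^Q$, where $W$ is spanned by the restrictions to $Q$ of all normals and generators. Every $h$ will be supported in $S$ once its move is complete, and every $\zeta$ will be supported in $P$. Hence $V+\R q$ vanishes on $Q\setminus S$.

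A call increases $\dim W$ by at most two and uses at most one index apart from repairs. Before each of the $N$ calls we therefore have $\dim W<2N$ and
\[
|S|<N(5+2\log_2d)\le d/2\le|Q|.
\]

Given a query $(g,v,t)$, pick $j\in Q\setminus S$. If $|v_j|\ge t$, make the direct move $\lambda=-\sign(v_j)\e_j$. It is valid because $\|\e_j\|_*\le1$ and $\inner\lambda{u-v}=|v_j|$ on $V+\R q$.

If $|v_j|<t$, make a hiding move with $h=h^j/(\sqrt\Lambda\,\|h^j\|_2)$, and add $j$ to $S$. This vector meets the requirements of step 1, and $h_j\ge1/\sqrt{2\Lambda}$. In case (P), we have $z'_j=sh_j$ and $|z'_j|\le|v_j|+t<2t$. Thus $|s|\le2t\sqrt{2\Lambda}$.

For a vector supported in $P$, step 3 imposes at most $2N\le m/2$ equations. They come from $g$, the normals and the earlier vectors $\zeta$. By \eqref{eq:flat}, they have a solution $\xi$ with $\|\xi\|_\infty\le1$ and $\|\xi\|_2^2\ge m/2$. Take $\zeta=\delta\xi/(2\nu\sqrt{2\Lambda})$. Then
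\[
\|s\zeta\|\le\delta t,\qquad\|\zeta\|_H^2\ge\frac{\kappa\delta^2m}{16\nu^2\Lambda}=\Lambda.
\]
So step 3 can be carried out, and Lemma~\ref{lem:resist} gives the claim.
\end{proof}

\subsection{Arbitrary boxes}
A box can suppress a fixed block $P$ by giving it tiny radii. The spike and the flat vector must now be drawn from the same pool of coordinates.

\begin{proof}[Proof of Theorem~\ref{thm:boxes}]
Take $H=I$ and $c=\e_1$. Apply Lemma~\ref{lem:dominate} in $\R^d$ with $W=\operatorname{span}(\mathcal N\cup\mathcal G)$. Before each call $\dim W<3N$, so there are at most $3N(2+\log_2d)$ repair indices. The dual norm of a box query is $\|\lambda\|_*=\sum_ir_i|\lambda_i|$.

\emph{Part (a).} Set $\Lambda=\delta b/12$. Form $b$ disjoint classes of $b$ coordinates, and put the remaining coordinates into $S$. We keep every generator constant on the unused part of each class. The same then holds for every vector of $V+\R q$.

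Call a class \emph{live} if it contains at most $b/4$ repair indices. The number of other classes is at most
\[
12N(2+\log_2d)/b\le\tfrac34(2+\log_2d)\le b/4,
\]
where the last step uses $d\ge4096$. Apart from repairs, each call will use at most one index per class. A live class therefore always has at least $b/2$ unused indices.

Given a query, find in each live class the two unused indices with the smallest radii. Choose the class in which the second of these radii is least. Call its two indices $j$ and $j'$, with $r_j\le r_{j'}=:\omega$.

If $|v_j-v_{j'}|\ge r_j+r_{j'}$, make the direct move $\lambda=-\sign(v_j-v_{j'})(\e_j-\e_{j'})$. It is valid because $u_j=u_{j'}$ on $V+\R q$.

Otherwise make a hiding move with $h=h^j/(\sqrt\Lambda\,\|h^j\|_2)$. Here $h_j\ge1/\sqrt{2\Lambda}$ and $h_{j'}=0$. In case (P),
\[
|s|h_j=|z'_j-z'_{j'}|\le2(r_j+r_{j'})\le4\omega,\qquad\text{so}\qquad|s|\le4\omega\sqrt{2\Lambda}.
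\]
Now add to $S$ the unused index of smallest radius in every live class, including $j$. All remaining unused indices of live classes have $r_i\ge\omega$.

Consider the vectors that are constant on the unused part of each live class and zero elsewhere. They have at least $3b/4$ free values. They are orthogonal to $c$ and to all vectors $h$, so step 3 imposes at most $2N\le b/8$ equations. Applying \eqref{eq:flat} to the free values gives a solution $\xi$ with $\|\xi\|_\infty\le1$ and $\|\xi\|_2^2\ge b^2/4$. Take $\zeta=\delta\xi/(4\sqrt{2\Lambda})$. Then $|s\zeta_i|\le\delta r_i$ for every $i$, and $\|\zeta\|_2^2\ge\delta^2b^2/(128\Lambda)\ge\Lambda$. Lemma~\ref{lem:resist} proves (a).

\emph{Part (b).} It suffices to give exact answers. Set $m=\lfloor d/(2N)\rfloor$ and $\Lambda=\sqrt{m/12}$. Then $m\ge d/(3N)\ge2(N+1)$. We keep every generator supported in $S$, and each call uses at most $m+2$ indices apart from repairs. Enough unused indices remain, because
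\[
N(m+2)+3N(2+\log_2d)\le d.
\]

Given a query, put $\omega_i=r_i-|v_i|$ for each unused index $i$. If some $\omega_j\le0$, make the direct move $\lambda=-\sign(v_j)\e_j$.

Otherwise the interval allowed for an unused coordinate $i$ contains $[-\omega_i,\omega_i]$. One of its endpoints is $\sigma_i\omega_i$, where $\sigma_i\in\{\pm1\}$. Let $j$ and $j'$ be the unused indices with the two smallest values of $\omega_i$, and put $\omega=\max\{\omega_j,\omega_{j'}\}$. Make a hiding move with
\[
h=\eta\,(\sigma_jh^j-\sigma_{j'}h^{j'}),
\]
where $\eta>0$ is chosen so that $\|h\|_2^2=1/\Lambda$. The vector in parentheses has squared norm at most $6$, so $\eta^2\ge1/(6\Lambda)$. In case (P),
\[
s\eta=\sigma_jz'_j\le\omega_j,\qquad-s\eta=\sigma_{j'}z'_{j'}\le\omega_{j'},
\]
and hence $|s|\eta\le\omega$.

Choose $m$ unused indices other than $j$ and $j'$. On them $z'$ vanishes and $\omega_i\ge\omega$. A vector supported there is orthogonal to all generators, so step 3 imposes at most $N+1\le m/2$ equations. Take $\xi$ from \eqref{eq:flat} and set $\zeta=\eta\xi$. Then $z'+s\zeta$ lies in the queried box, and $\|\zeta\|_2^2\ge m/(12\Lambda)=\Lambda$. Add $j$, $j'$ and these $m$ indices to $S$.

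Since $\Lambda\ge\frac16\sqrt{d/N}$, Lemma~\ref{lem:resist} proves (b).
\end{proof}

\end{document}
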